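\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem,hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\z}{\vec{z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loren}{\textsc{LOREN}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for\\ Curvature-Aware Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\mathcal{O}(1/\sqrt{T})$ convergence theorem for \loren, the zeroth-order (ZO) optimizer of Seung, Lee, and Ko. The original analysis linearizes the gradient estimator, computes Gaussian fourth moments, and absorbs the remainders. Our argument avoids these steps by (i) reducing the estimator to one pair of queries, (ii) bounding it by the gradient at the query point, and (iii) completing a square in the descent inequality. It uses only the stated assumptions, halves the leading constant, and makes the smoothing error explicit. The printed inequality needs two corrections, and we show by example that both are necessary: its left side must be the full gradient, and its noise term must keep a damping factor that the original proof drops in its last step. If the sample losses are smooth, as that proof implicitly requires, we obtain the printed right side unchanged.
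\end{abstract}

\section{Introduction}
ZO optimizers such as MeZO~\cite{mezo} fine-tune large language models from loss values alone, which saves the memory cost of backpropagation. \loren~\cite{loren} adds two ingredients to this scheme: a learned covariance for the Gaussian perturbations, and a REINFORCE leave-one-out (RLOO) baseline~\cite{kool}. Its main theorem~\cite[Theorem~4.2]{loren} asserts that on a smooth nonconvex objective the squared gradient norm reaches $\mathcal{O}(1/\sqrt{T})+\mathcal{O}(\epsilon^2)$ within $T$ steps, where $\epsilon$ is the smoothing radius.

The original proof compares the estimator with the gradient at the current iterate, and this has two costs. First, it requires a Taylor expansion, a fourth-moment identity for the leading term, and separate treatment of the remainders. Second, the expansion is applied to sample losses, although only their expectation is assumed to be smooth.

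In this paper, we compare the estimator with the gradient at the point that is actually queried. The proof then has three steps:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item The RLOO estimator is an average of identically distributed two-query terms, so it suffices to study one term.
\item Gaussian integration by parts and rotation invariance control that term by the gradient at the query point. There is no remainder.
\item In the descent inequality, the first and second moments combine into a square. What is left is the change of the gradient between the iterate and the query point.
\end{enumerate}
Our contributions are the following:
\begin{itemize}[leftmargin=*,noitemsep]
\item We prove the convergence theorem with the original assumptions and step size, for every $K\ge2$ queries per step, every $\epsilon>0$, and every rule for updating the covariance parameter (Theorem~\ref{thm:main}).
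\item We show that the inequality printed in~\cite{loren} is false if read literally, and that neither of our two corrections can be omitted under its assumptions (Proposition~\ref{prop:necessary}).
\item For smooth sample losses, we recover the printed right side, even without its noise term (Proposition~\ref{prop:sample}).
\end{itemize}

\section{Related Work}
Our proof combines known tools from ZO optimization, Gaussian analysis, and the theory of SGD.

\textbf{Convergence of ZO Methods }
The standard analysis of Gaussian finite differences is due to Nesterov and Spokoiny~\cite{nesterov} and, for smooth nonconvex sample losses, to Ghadimi and Lan~\cite{ghadimi}. HiZOO~\cite{hizoo} treats a diagonal preconditioner. The closest work is~\cite[Appendix~D]{loren}, which is the only earlier argument for the \loren{} theorem that we know of. We keep its outer structure of descent followed by telescoping, and use none of its lemmas.

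\textbf{Moments of ZO Estimators }
The pairwise form of leave-one-out estimators is known; see, for example,~\cite{zhou,es}. The paper~\cite{es} bounds their variance for Lipschitz and smooth objectives and derives rates in the convex case. Kaya and Hashemi~\cite{kaya} compute the variance exactly in an affine model. Closest to our second step, Akhavan et al.~\cite{akhavan} bound the second moment of two-point estimators on spheres by Poincar\'e inequalities. We use a Gaussian counterpart, assembled from Stein's identity~\cite{stein}, the rotation argument of Maurey and Pisier~\cite{pisier}, and a standard weighted inequality for Gaussian Sobolev spaces~\cite[Chapter~9]{daprato}. Each takes a few lines, and we derive them where they are used.

\textbf{Analysis of SGD }
Completing the square is a familiar device for SGD with biased gradients~\cite{ajalloeian}. We apply it to the random gradient at the query point. The discounted sum in the proof of Proposition~\ref{prop:sample} follows Khaled and Richt\'arik~\cite{khaled}.

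\section{Preliminaries}
\subsection{Notations}
Bold letters denote vectors and matrices. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\x}_{\Sig}^2=\x^\intercal\Sig\x$ for $\Sig\succ0$. The loss on a sample or mini-batch $\xi$ is $f(\x;\xi)$, and the objective is $f(\x)=\E_\xi[f(\x;\xi)]$ on $\R^d$.

\subsection{Gaussian Integration by Parts}
The density $p$ of $\z\sim\mathcal{N}(\vec{0},\Sig)$ satisfies $\z\,p(\z)=-\Sig\nabla p(\z)$. Integrating by parts against a compactly supported function $\psi$ with integrable gradient gives Stein's identity,
\begin{equation}\label{eq:stein}
\E[\psi(\z)\,\z]=\Sig\E[\nabla\psi(\z)]\,.
\end{equation}

\subsection{The Leave-One-Out Estimator}
Let $K\ge2$, and let $\z_1,\dots,\z_K\sim\mathcal{N}(\vec{0},\Sig)$ be independent. The RLOO estimator of $\phi:\R^d\to\R$ is
\begin{equation}\label{eq:pairs}
\vec{g}[\phi]
:=\frac{1}{K-1}\sum_{k=1}^K\Bigl(\phi(\z_k)-\frac1K\sum_{j=1}^K\phi(\z_j)\Bigr)\z_k
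=\frac{1}{K(K-1)}\sum_{k=1}^K\sum_{j\ne k}\bigl(\phi(\z_k)-\phi(\z_j)\bigr)\z_k\,.
\end{equation}

\section{Methods}
This section recalls the algorithm and states our results. Appendix~\ref{apdx:convergence} contains the whole proof of the main theorem.

\subsection{Algorithm}
Let $d=mn$, and fix a damping factor $\rho>0$ and a starting point $\x_1$. At step $t$, \loren{} holds $\x_t\in\R^d$ and $\vec{a}_t\in\R^n$, and sets
\[
\Sig_t=\vec{I}_m\otimes(\rho\vec{I}_n+\vec{a}_t\vec{a}_t^\intercal)^{-1}\,.
\]
It draws a fresh sample $\xi_t$ and, independently, $\z_1,\dots,\z_K\sim\mathcal{N}(\vec{0},\Sig_t)$. The update, in the normalization analyzed in~\cite[Appendix~D]{loren}, is
\begin{equation}\label{eq:update}
\x_{t+1}=\x_t-\eta\,\vec{g}[\phi_t]\,,\qquad
\phi_t(\z)=\epsilon^{-1}f(\x_t+\epsilon\z;\xi_t)\,.
\end{equation}
The vector $\vec{a}_t$ then takes a score-function step with learning rate $\nu$. The form of that step plays no role here. We use only that $\Sig_t$ is determined before the draws of step $t$, and that
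\begin{equation}\label{eq:spectrum}
\alpha_{\min}\vec{I}_d\preceq\Sig_t\preceq\rho^{-1}\vec{I}_d\,,\qquad
\alpha_{\min}=\Bigl(\rho+\max_{t\le T}\norm{\vec{a}_t}^2\Bigr)^{-1}.
\end{equation}

The step size in~\cite{loren} is
\begin{equation}\label{eq:step}
\eta=\frac{1}{8\sqrt{T}LD}\,,\qquad D=\tau+2\rho^{-1}\,,
\end{equation}
where $\tau=\max_t\tr(\Sig_t)$ is treated as a constant known before the run. Accordingly, we let $\tau$ be any constant with $\max_{t\le T}\tr(\Sig_t)\le\tau$ almost surely. The quantity $\alpha_{\min}$ is also treated as a constant in~\cite{loren}, but we allow it to be random.

\subsection{Moments at the Query Point}
All that we need about the estimator is the following statement, which involves no smoothness constant.

\begin{proposition}\label{prop:moments}
Let $0\prec\Sig\preceq\rho^{-1}\vec{I}_d$ and $\z\sim\mathcal{N}(\vec{0},\Sig)$. If $\phi$ is differentiable and $\E\norm{\nabla\phi(\z)}^2<\infty$, then
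\[
\E\bigl[\vec{g}[\phi]\bigr]=\Sig\E[\nabla\phi(\z)]\,,\qquad
\E\norm{\vec{g}[\phi]}^2\le5\bigl(\tr(\Sig)+2\rho^{-1}\bigr)\E\norm{\nabla\phi(\z)}_{\Sig}^2\,.
\]
\end{proposition}

For $\phi=\phi_t$, the vector $\nabla\phi(\z)$ is the sample gradient at the query point $\x_t+\epsilon\z$. Table~\ref{tab:compare} shows what this choice of reference point saves.

\begin{table}[tb]
\centering
\caption{Ingredients of the two convergence arguments.}
\label{tab:compare}
\footnotesize
\begin{tabular}{lll}
\toprule
Step & Original argument~\cite{loren} & This paper\\
\midrule
Mean & Smoothing formula, then baseline calculation & Identity~\eqref{eq:stein} for one pair\\
Second moment & Taylor expansion and fourth-moment lemma & Identity~\eqref{eq:stein} and a rotation\\
Smoothing error & Remainders carried through both moments & One Lipschitz bound\\
Smoothness & Applied to sample losses & Applied to $f$ only\\
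\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Analysis}
Write $\Delta=f(\x_1)-\inf f$. We take $\Delta$ to be finite, since otherwise there is nothing to prove.

\begin{theorem}\label{thm:main}
Suppose that $f$ is $L$-smooth and that the sample gradients have variance at most $\sigma^2$ (Assumptions~\ref{assm:smooth} and~\ref{assm:variance} in Appendix~\ref{apdx:convergence}). For all $T\ge1$, $K\ge2$, and $\epsilon>0$, the iterates~\eqref{eq:update} with step size~\eqref{eq:step} satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x_t)}_{\Sig_t}^2
\le\frac{16LD\Delta}{\sqrt{T}}+\frac{5\sigma^2}{8\rho\sqrt{T}}+\frac{L^2\tau\epsilon^2}{\rho}\,.
\end{equation}
The same bound holds for $\min_{t\le T}\E[\alpha_{\min}\norm{\nabla f(\x_t)}^2]$. In particular, if $\alpha_{\min}$ is a constant, or is replaced by a positive constant lower bound, then
\begin{equation}\label{eq:min}
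\min_{t\le T}\E\norm{\nabla f(\x_t)}^2
\le\frac{16L(\tau+2\rho^{-1})\Delta}{\sqrt{T}\alpha_{\min}}
+\frac{5\sigma^2}{8\rho\sqrt{T}\alpha_{\min}}
+\frac{L^2\tau\epsilon^2}{\rho\,\alpha_{\min}}\,.
\end{equation}
\end{theorem}

The choice $\tau=d/\rho$ is always admissible. For $n\ge2$ it costs nothing in the leading constant: since $\tr(\Sig_t)\ge m(n-1)/\rho\ge\tau/2$, every trajectory satisfies $16D\le32(\max_t\tr(\Sig_t)+2\rho^{-1})$.

\subsection{Relation to the Printed Bound}
In our notation, the conclusion printed in~\cite[Theorem~4.2]{loren} is
\begin{equation}\label{eq:printed}
\min_{t\le T}\E\norm{\nabla f(\x_t;\xi_t)}^2
\le\frac{32LD\bigl(f(\x_1;\xi_1)-f(\x_*;\xi_*)\bigr)}{\sqrt{T}\alpha_{\min}}
+\frac{\sigma^2}{\sqrt{T}\alpha_{\min}}+\mathcal{O}(\epsilon^2)\,.
\end{equation}
The value $\ell_*=f(\x_*;\xi_*)$ serves there as a lower bound on the sample losses. As the left side is deterministic, we read the initial gap in expectation, where it equals $f(\x_1)-\ell_*\ge\Delta$.

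Apart from its smaller constants, \eqref{eq:min} differs from~\eqref{eq:printed} in two places. It bounds the full gradient, which is the quantity that measures stationarity. It also has $\sigma^2/\rho$ in place of $\sigma^2$. This factor $\rho^{-1}$ appears in the summed inequality of the original proof and is lost in the next line. No proof can avoid these changes.

\begin{proposition}\label{prop:necessary}
Under Assumptions~\ref{assm:smooth} and~\ref{assm:variance}, and whatever constant is hidden in $\mathcal{O}(\epsilon^2)$:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item inequality~\eqref{eq:printed} can fail, even for smooth nonnegative sample losses;
\item it can still fail after $\nabla f(\x_t;\xi_t)$ is replaced by $\nabla f(\x_t)$.
\end{enumerate}
\end{proposition}

For $\rho\ge5/8$, Theorem~\ref{thm:main} already gives the printed right side. For smooth sample losses, the same one-step inequality gives it for every $\rho$.

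\begin{proposition}\label{prop:sample}
Suppose in addition that every $f(\cdot;\xi)$ is $L$-smooth and bounded below by $\ell_*$. Then the right side of~\eqref{eq:main} may be replaced by
\[
\frac{32LD\,(f(\x_1)-\ell_*)}{\sqrt{T}}+\frac{4L^2\tau\epsilon^2}{\rho}\,,
\]
and that of~\eqref{eq:min} by this quantity divided by $\alpha_{\min}$.
\end{proposition}

Finally, $\E\norm{\nabla f(\x_t;\xi_t)}^2\le\E\norm{\nabla f(\x_t)}^2+\sigma^2$, so both versions of~\eqref{eq:min} apply to the sample gradient after adding $\sigma^2$. Thus~\eqref{eq:printed} needs neither correction when $\sigma=0$, or when $\sqrt{T}\alpha_{\min}\le1$ in the setting of Proposition~\ref{prop:sample}.

\section{Conclusions}
We proved the convergence theorem for \loren{} by measuring its estimator against the gradient at the query point. Two moment formulas and one completed square then suffice. The argument requires smoothness of the expected loss only, and its smoothing error is explicit and independent of the number of iterations in the preconditioned norm.

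\appendix
\section*{Appendix}

\section{Convergence Analysis}\label{apdx:convergence}
We work under the two assumptions of~\cite{loren}.

\begin{assumption}[Smoothness]\label{assm:smooth}
The gradient of the objective $f$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{assm:variance}
At every $\x$, the sample gradient $\nabla f(\x;\xi)$ exists, has mean $\nabla f(\x)$, and satisfies $\E\norm{\nabla f(\x;\xi)-\nabla f(\x)}^2\le\sigma^2$.
\end{assumption}

\subsection*{Proof of Proposition~\ref{prop:moments}}
Let $\z'$ be an independent copy of $\z$, and put $\delta=\phi(\z)-\phi(\z')$ and $\vec{h}=\nabla\phi(\z)$. By~\eqref{eq:pairs}, $\vec{g}[\phi]$ is an average of vectors distributed as $\delta\z$. By linearity and convexity, it suffices to prove both claims for $\delta\z$.

Join $\z'$ to $\z$ by the arc $\z_\theta=\z\sin\theta+\z'\cos\theta$. For each $\theta$, the position $\z_\theta$ and the velocity $\dot\z_\theta$ are independent with law $\mathcal{N}(\vec{0},\Sig)$. Cauchy--Schwarz therefore gives
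\begin{equation}\label{eq:arc}
\E[\delta^2]
=\E\Bigl(\int_0^{\pi/2}\langle\nabla\phi(\z_\theta),\dot\z_\theta\rangle\,\mathrm{d}\theta\Bigr)^2
\le\frac{\pi^2}{4}\E\norm{\vec{h}}_{\Sig}^2\,.
\end{equation}
Now apply~\eqref{eq:stein} in the variable $\z$. The choice $\psi=\delta$ gives $\E[\delta\z]=\Sig\E[\vec{h}]$, which is the first claim. Taking the $i$th coordinate for $\psi=\delta^2z_i$ and summing over $i$ gives
\begin{equation}\label{eq:parts}
\E\norm{\delta\z}^2
=\tr(\Sig)\E[\delta^2]+2\E\langle\delta\z,\Sig\vec{h}\rangle
\le\tr(\Sig)\E[\delta^2]+\tfrac12\E\norm{\delta\z}^2+2\E\norm{\Sig\vec{h}}^2\,.
\end{equation}
Rearranging, and then using~\eqref{eq:arc} and $\Sig^2\preceq\rho^{-1}\Sig$, we obtain
\begin{equation}\label{eq:second}
\E\norm{\delta\z}^2
\le2\tr(\Sig)\E[\delta^2]+4\E\norm{\Sig\vec{h}}^2
\le\Bigl(\frac{\pi^2}{2}\tr(\Sig)+\frac4\rho\Bigr)\E\norm{\vec{h}}_{\Sig}^2\,.
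\end{equation}
Since $\pi^2/2<5$, this is the second claim.

\textbf{Regularity }
An everywhere differentiable function on an interval is the integral of its derivative whenever that derivative is integrable~\cite[Theorem~7.21]{rudin}. By Fubini, this covers almost every arc above, and the bounded segments of almost every coordinate line. To ensure compact support in~\eqref{eq:stein} and finiteness in~\eqref{eq:parts}, first replace $\delta$ by $\chi(\z/R)\delta$ and $\vec{h}$ by its $\z$-gradient, where $\chi\in C_c^\infty$ equals $1$ near the origin. As $R\to\infty$, these converge in $L^2$ to $\delta$ and $\vec{h}$, because $\E[\delta^2]<\infty$ by~\eqref{eq:arc}. The first claim passes to the limit, and so does the first inequality of~\eqref{eq:second}, by Fatou's lemma. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
Let $\E_t$ denote expectation given the history before step $t$. For $\z\sim\mathcal{N}(\vec{0},\Sig_t)$ independent of $\xi_t$, put
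\[
\vec{p}=\nabla f(\x_t)\,,\qquad
\vec{q}=\nabla f(\x_t+\epsilon\z)\,,\qquad
\vec{h}=\nabla f(\x_t+\epsilon\z;\xi_t)\,,\qquad
v_t=\E_t\norm{\vec{h}-\vec{q}}^2\le\sigma^2\,.
\]
Given $\z$, the mean of $\vec{h}$ is $\vec{q}$. The two assumptions and~\eqref{eq:spectrum} thus give
\[
\E_t\norm{\vec{h}}_{\Sig_t}^2\le\E_t\norm{\vec{q}}_{\Sig_t}^2+v_t/\rho\,,\qquad
\E_t\norm{\vec{q}-\vec{p}}_{\Sig_t}^2\le B:=L^2\tau\epsilon^2/\rho\,.
\]
In particular, $\E_t\norm{\vec{h}}^2<\infty$, so Proposition~\ref{prop:moments} applies to $\phi_t$ for almost every $\xi_t$. Set $\beta=5L\eta D=5/(8\sqrt{T})\le1$. By the descent inequality for the $L$-smooth function $f$,
\begin{align}
\frac2\eta\bigl(\E_t[f(\x_{t+1})]-f(\x_t)\bigr)
&\le-2\E_t\langle\vec{p},\vec{g}[\phi_t]\rangle+L\eta\E_t\norm{\vec{g}[\phi_t]}^2\nonumber\\
&\le-2\E_t[\vec{p}^\intercal\Sig_t\vec{q}]+\beta\E_t\norm{\vec{h}}_{\Sig_t}^2\nonumber\\
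&\le\E_t\bigl[\norm{\vec{q}}_{\Sig_t}^2-2\vec{p}^\intercal\Sig_t\vec{q}\bigr]+\beta v_t/\rho\nonumber\\
&\le-\norm{\vec{p}}_{\Sig_t}^2+B+\beta v_t/\rho\,,\label{eq:onestep}
\end{align}
where the last line holds because the bracket equals $\norm{\vec{q}-\vec{p}}_{\Sig_t}^2-\norm{\vec{p}}_{\Sig_t}^2$. Since $f$ is bounded below, \eqref{eq:onestep} shows inductively that every $f(\x_t)$ is integrable. Taking expectations and averaging over $t$ yields
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x_t)}_{\Sig_t}^2\le\frac{2\Delta}{\eta T}+\frac{\beta\sigma^2}{\rho}+B\,,
\]
which is~\eqref{eq:main}. The remaining claims follow from $\Sig_t\succeq\alpha_{\min}\vec{I}_d$. \qed

\section{Results on the Printed Bound}
The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection*{Proof of Proposition~\ref{prop:necessary}}
Take $d=1$, $K=2$, and $\nu=0$, which the theorem in~\cite{loren} permits, and condition on the initial value $a_1$. The covariance is then the constant $s=(\rho+a_1^2)^{-1}$, and $\tau=\alpha_{\min}=s$. Both examples have $L=\sigma=1$.

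(i) Let $f(x;\xi)=(x+\xi)^2/2$, with $\xi$ uniform on $\{-1,1\}$. Then $\E|\nabla f(x_t;\xi_t)|^2=\E[x_t^2]+1\ge1$ for every $t$. The right side of~\eqref{eq:printed} falls below $1$ if we first take $T$ large and then take $\epsilon$ small.

(ii) Let $\rho=10^{-2}$, $T=10^6$, and $b=1/(40\sqrt{T})$. Suppose that $a_1^2\le\rho$, which has positive probability under the Gaussian initialization of \loren. Then $1/s\le2\rho$ and $3\le D/s\le5$, so $\gamma=\eta s$ satisfies $b\le\gamma<1/2$. Start at $x_1=\sqrt{b}$, put $c=b/6$, and let
\[
f(x;\xi)=\tfrac12x^2+\sqrt2\,c\sin(x/c+\xi)\,,\qquad \xi\text{ uniform on }[0,2\pi]\,.
\]
Here $f(x)=x^2/2$. For any $\xi_1$, $x_*$, and $\xi_*$, the initial gap is at most $b/2+2\sqrt2c<b$. The right side of~\eqref{eq:printed} is therefore at most
\[
\frac{160b}{\sqrt{T}}+\frac{2\rho}{\sqrt{T}}+\mathcal{O}(\epsilon^2)=0.96\,b+\mathcal{O}(\epsilon^2)\,.
\]
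For the left side, set $w=(z_1-z_2)/\sqrt{2s}\sim\mathcal{N}(0,1)$, $\zeta=\epsilon(z_1+z_2)/2$, and $\lambda=\epsilon\sqrt{s/2}/c$. The update~\eqref{eq:update} becomes
\[
x_{t+1}=(1-\gamma w^2)x_t-\gamma w^2\zeta
-\sqrt2\,\gamma\,\frac{w\sin(\lambda w)}{\lambda}\cos\Bigl(\xi_t+\frac{x_t+\zeta}{c}\Bigr)\,.
\]
The variables $x_t,w,\zeta,\xi_t$ are independent, $\zeta$ is centered, and the cosine averages to zero over $\xi_t$. Hence the three terms are orthogonal in $L^2$. The last has second moment $\gamma^2\E[w^2\sin^2(\lambda w)]/\lambda^2$, which does not depend on $t$ and tends to $3\gamma^2$ as $\epsilon\to0$. For all small $\epsilon$, it follows that
\[
\E[x_{t+1}^2]\ge(1-2\gamma)\E[x_t^2]+2\gamma^2\,.
\]
Since $\gamma\ge b$, induction gives $\E|\nabla f(x_t)|^2=\E[x_t^2]\ge b$ for every $t$. This exceeds $0.96\,b+\mathcal{O}(\epsilon^2)$ once $\epsilon$ is small. \qed

\subsection*{Proof of Proposition~\ref{prop:sample}}
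A gradient step of size $1/L$ on $f(\cdot;\xi)$ cannot go below $\ell_*$, so $\norm{\nabla f(\vec{y};\xi)}^2\le2L(f(\vec{y};\xi)-\ell_*)$ for all $\vec{y}$. In the notation of~\eqref{eq:onestep}, this and the smoothness of $f$ give
\[
v_t\le\E_t\norm{\vec{h}}^2\le2L\E_t[f(\x_t+\epsilon\z)-\ell_*]\le2L(f(\x_t)-\ell_*)+\rho B\,.
\]
Put $e_t=\E[f(\x_t)]-\ell_*\ge0$ and $r=1+\beta L\eta/\rho=1+5/(64T\rho D)$. Then~\eqref{eq:onestep} implies
\[
\E\norm{\nabla f(\x_t)}_{\Sig_t}^2\le\frac2\eta(re_t-e_{t+1})+2B\,.
\]
Since $\rho D\ge2$, we have $1/2\le r^{-t}\le1$ for $t\le T$. After multiplication by $r^{-t}$ the terms in $e_t$ telescope, and we conclude that
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x_t)}_{\Sig_t}^2
\le\frac{4e_1}{\eta T}+4B
=\frac{32LD\,(f(\x_1)-\ell_*)}{\sqrt{T}}+\frac{4L^2\tau\epsilon^2}{\rho}\,.
\]
The claim about~\eqref{eq:min} again follows from $\Sig_t\succeq\alpha_{\min}\vec{I}_d$. \qed

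\end{document}
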